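# The Price of Feedback in Learning Sparse Transition Models of Noisy Asynchronous MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive planner learns its model from data produced by its own policy. We study how much data is needed when the unknown is a state-dependent event probability given by $k$ conjunctions with real weights. Each step updates one uniformly chosen state component out of $d$, and that component slips to a random value with constant probability. Under every policy, $d^2(k/\epsilon)^{O(\log\log(k/\epsilon))}$ steps of one trajectory give a model whose expected error is at most $\epsilon$ under every other policy run from a noisy start. No polynomial bound is possible: under some policy, $k^{\Omega(\log\log k/\log\log\log k)}$ steps are necessary at constant accuracy, even with known features and $d\le k$. For binary components, conjunctions of width at most $w$ and observed slips, we also give an incremental feature discovery algorithm with running time $(kd2^w/\epsilon)^{w^{o(1)}}$.

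## 1 Introduction

A model-based planner alternates between computing a policy and refitting its model to the resulting trajectory. Ure, Geramifard, Chowdhary and How [1] studied this loop when the unknown is the probability $p(s)$ of an event, such as a sensor failure. They represented $p$ by conjunctions found with incremental Feature Dependency Discovery (iFDD) [2]. Their convergence theorem is asymptotic and assumes a fixed ergodic policy. It leaves open the question behind their method: if $p$ is sparse, does its sparsity control the amount of data needed, even though the planner chooses the data?

Consider a fleet whose failure probability depends on the joint configuration of its vehicles. Disturbances push the fleet into new configurations, and feedback pulls it back. Two policies can have state distributions whose density ratio is exponential in the size of the fleet. Coverage arguments therefore say little about whether data from one policy can evaluate the other.

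We answer the question for systems in which one random component is updated at a time, with constant slip probability and constant alphabet size.

- **Noise almost suffices.** For $k$ conjunctions of any widths and weights, $d^2(k/\epsilon)^{O(\log\log(k/\epsilon))}$ steps under any policy suffice to evaluate all policies from a noisy start (Theorem 1). The estimator is exhaustive least squares, and no deliberate exploration is used.
- **Feedback can hide a sparse model.** At every slip probability below one, some policy makes two very different models indistinguishable for $k^{\Omega(\log\log k/\log\log\log k)}$ steps (Theorem 3). Uniformly random commands need only polynomially many steps (Remark 1).
- **Features can be found without enumerating supports.** For binary components, width at most $w$ and observed slips, the time needed is $(kd2^w/\epsilon)^{2^{O(\sqrt{\log w})}}$ (Theorem 2).

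Thus, for binary components, $d\le k$ and small constant error, the worst-case sample complexity over policies is $k^{(\log\log k)^{1\pm o(1)}}$.

## 2 Related Work

### 2.1 Structure Learning in Factored MDPs

The algorithms of [3, 4] maintain statistics for all candidate scopes, of which there are $d^{\Theta(w)}$. Hallak et al. [5] avoid this under assumptions that make greedy selection succeed. Golowich, Moitra and Rohatgi [6] learn block MDPs with decision-tree decoders in quasi-polynomial time. The methods of [3, 4, 6] explore deliberately and do not need our noise assumption. Our guarantees hold whatever policy collects the data.

### 2.2 Naive Exploration and Transfer

Dann et al. [7] bound the cost of $\epsilon$-greedy exploration through a problem-dependent gap. Musavi et al. [8] establish excitation of analytic features under randomly perturbed control. Kalavasis, Zadik and Zampetakis [9] transfer the error of low-degree polynomials between distributions without a bounded density ratio. Their Boolean result concerns uniform and conditioned uniform distributions, and requires small influences.

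### 2.3 Learning from Dynamics

Bshouty et al. [10] learn DNF from the uniform random walk. Awasthi, Feldman and Kanade [11] learn sparse real polynomials from local queries under smooth distributions. Closest to our setting, Gaitonde, Moitra and Mossel [12] learn Markov random fields from Glauber dynamics, using anti-concentration for polynomials along the trajectory. Their bounds depend on the degree of the dependency graph. We allow unbounded degree and an arbitrary controller. To our knowledge, neither the upper nor the lower bound was known in this setting.

We borrow several ideas. Growing a feature only when its subfeatures are known comes from [2, 11, 13], and multiplying nearby observations comes from [10, 12]. We also use Han's inequality [14], Shearer's entropy method [15], random restrictions [16], exponential drift [17] and the simulation lemma [18].

## 3 Problem Definition

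### 3.1 Noisy Asynchronous MDPs

The state is $s\in\mathcal S=\{0,\dots,n-1\}^d$, with $n\ge2$. Fix $\mu\in(0,1)$. Step $t$ proceeds as follows.

1. An event $\zeta_t\sim\mathrm{Bernoulli}(p(s_t))$ is observed.
2. An index $I_t$ is drawn uniformly from $[d]$, independently of everything so far.
3. A value is *commanded* for component $I_t$.
4. With probability $1-\mu$ the component takes this value. Otherwise it *slips* to a uniformly random value. The other components do not change.

In an MDP, the command is drawn from a known kernel that may depend on $s_t$, $I_t$, $\zeta_t$ and the action. Rewards in $[0,1]$ are a known function of the step, and the discount factor is $\gamma<1$. More generally, a *controller* is any randomized, history-dependent rule for producing commands. Slips may be physical, or they may be the agent's own $\epsilon$-greedy randomization. The model is an idealization and does not literally contain the three domains of [1]. Constants below depend only on $n$ and $\mu$.

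A *conjunction* of width $w$ is a product of indicators $[s_i=v]$ on $w$ distinct components. Let $\mathcal P_k$ be the set of functions $\mathcal S\to[0,1]$ that are real linear combinations of at most $k$ conjunctions.

### 3.2 The Learning Criterion

Data come from one trajectory, with any initial state and any controller. This includes every schedule of replanning.

For evaluation, a *noisy start* is obtained from an arbitrary random state by redrawing each component uniformly with probability $\mu$, independently. Define the seminorm
$$\operatorname{err}(f)=\sup \mathbb E|f(s_t)|,$$
where the supremum is over noisy starts, controllers and times $t$. The goal is $\operatorname{err}(\hat p-p)\le\epsilon$.

## 4 Estimation and Planning Methods

### 4.1 Sparse Least Squares

Given $T$ steps, let $\mathcal Q\subset\mathcal P_k$ be a $T^{-1/2}$-net in the supremum norm. There are $(n+1)^d$ conjunctions, and the bounded functions in the span of $k$ of them lie in a unit ball of dimension at most $k$. So we can take $|\mathcal Q|\le(n+1)^{dk}(3\sqrt T)^k$. If a width bound is known, the net respects it. The estimate $\hat p$ minimizes
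$$\mathcal L(q)=\sum_{t<T}(q(s_t)-\zeta_t)^2\quad\text{over }q\in\mathcal Q.$$

### 4.2 Planning

Any planner may be applied to $\hat p$; we do not address its running time. Suppose $\operatorname{err}(\hat p-p)\le\epsilon$, and couple the two models under one policy from a noisy start. They first disagree at step $t$ with probability at most $\epsilon$, at a cost of at most $\gamma^t/(1-\gamma)$. Hence the value of every policy is predicted to within $\epsilon/(1-\gamma)^2$, and an optimal policy for $\hat p$ loses at most twice that amount.

### 4.3 Incremental Feature Discovery

The faster method works in stages. From the features of width at most $l$ found so far, it forms the larger sets whose small subsets are all known. It then tests candidates of a moderately larger width. Each test is based on a linear trace that corrects for the controller's moves. Section 5.4 gives the details.

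## 5 Theoretical Analysis

### 5.1 Preliminaries

A *literal* is a pair $e=(i,v)$ with $v\ne0$. Put
$$\phi_e(s)=[s_i=v],\qquad \partial_eg(s)=g(s^{i\to v})-g(s^{i\to0}).$$
For a set $U$ of literals on distinct components, put $\phi_U=\prod_{e\in U}\phi_e$ and $\partial_U=\prod_{e\in U}\partial_e$. We write $U+e$ and $U-e$ for adding and removing an element.

Every $f$ has a unique expansion in the $\phi_U$. Its *faces* are the subsets of the sets with nonzero coefficient. If $U$ is not a face, then $\partial_Uf=0$. A combination of $k$ conjunctions of width at most $w$ has at most $kn^w$ faces. Expanding one component at a time gives
$$f(s')=\sum_U\partial_Uf(s)\prod_{e\in U}(\phi_e(s')-\phi_e(s)),$$
so that
$$\|f\|_\infty\le\sum_U|\partial_Uf(s)|\quad\text{for every }s.\tag{1}$$

When $n=2$ we write states as $x\in\{\pm1\}^d$ and regard $f$ as a multilinear polynomial. Its faces are then the subsets of its monomials. Let $D_U$ be the formal derivative in the variables of $U$, and $x^U=\prod_{i\in U}x_i$. The value $D_Uf(x)$ is a signed average of $f$ over a subcube, and
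$$f(y)=\sum_UD_Uf(x)(y-x)^U\qquad(y\in\mathbb R^d).\tag{2}$$

**Lemma 1.** *Let $V$ be a random $l$-set taking at most $N$ values. Let $e$ be a uniform element of $V$ and $U=V-e$. Then the conditional entropy satisfies $H(e\mid U)\le\ln(lN^{1/l})$.*

*Proof.* List $V$ in random order as $e_1,\dots,e_l$. By exchangeability, $H(e_j\mid e_1,\dots,e_{j-1})$ is nonincreasing in $j$. These $l$ numbers sum to at most $\ln(N\,l!)$, and the last is $H(e\mid U)$. ∎

### 5.2 Excitation under Arbitrary Feedback

The next lemma says that a controller cannot keep a sparse function too small. Define
$$A(k,w)=(w+1)^{3/2}(5n^2w/\mu)^w(kn^w)^{1+\ln w}=(k2^w)^{O(\log 2w)}.$$

**Lemma 2.** *Let $s(u)$, $0\le u\le1$, be a jump process that changes one component at a time, with history-dependent rates. Suppose each possible jump has rate at least $\mu/n$, and each component has total rate at most $2$. If $f$ is a combination of $k$ conjunctions of width at most $w$, then*
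$$\|f\|_\infty^2\le A(k,w)^2\int_0^1\mathbb E f(s(u))^2\,du.$$

*Proof.* Define
$$b(U)^2=\int_0^1(1-u)^{|U|}\,\mathbb E\,\partial_Uf(s(u))^2\,du.$$
Fix $U$ with $|U|=l-1<w$. Put $g=\partial_Uf$, $S_1(U)=\sum_e b(U+e)$ and $S_2(U)=\sum_e b(U+e)^2$.

A jump of component $i$ changes $g$ by at most $\sum_v|\partial_{(i,v)}g|$. Also,
$$\sum_v(g(s^{i\to v})-g(s))^2\ge\frac1n\sum_{v\ne0}(\partial_{(i,v)}g(s))^2.$$
Dynkin's formula therefore gives
$$\frac{d}{du}\mathbb E g^2\ge\frac{\mu}{n^2}\sum_e\mathbb E(\partial_eg)^2-4\sum_e\mathbb E|g\,\partial_eg|.$$
Multiply by $(1-u)^l$ and integrate by parts. The left side becomes at most $l\,b(U)^2$. By Cauchy–Schwarz,
$$\frac{\mu}{n^2}S_2\le l\,b(U)^2+4b(U)S_1.$$
Since $S_2\le S_1^2$, it follows whenever $S_1>0$ that
$$b(U)\ge c\,S_2(U)/S_1(U),\qquad c=\mu/(5n^2w).\tag{3}$$

Let $\Sigma_l=\sum_{|V|=l}b(V)$ and $N=kn^w$. If $\Sigma_l>0$, draw $V$ with probability $b(V)/\Sigma_l$ and split it as in Lemma 1. Then $\Pr(e\mid U)=b(U+e)/S_1(U)$. Summing (3) and applying Jensen's inequality,
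$$\Sigma_{l-1}\ge c\,l\,\Sigma_l\,\mathbb E[\Pr(e\mid U)]\ge c\,l\,\Sigma_l\,e^{-H(e\mid U)}\ge c\,N^{-1/l}\,\Sigma_l.$$
Hence $\Sigma_l\le c^{-w}N^{1+\ln w}\Sigma_0$ for all $l\le w$.

Finally, take the $L^2$ norm of (1) along the process, with weight $(1-u)^w$. This gives $\|f\|_\infty\le\sqrt{w+1}\sum_l\Sigma_l$, which proves the claim. ∎

To remove the width bound, we use the noise as a random restriction. Put $\nu=\mu(1-e^{-1})e^{-2}$.

**Lemma 3.** *Let $f:\mathcal S\to[-1,1]$ be a combination of $k$ conjunctions, and let $0<\epsilon<1$. Assume either*

*(a) all widths are at most $w$ and $\|f\|_\infty>\epsilon$; or*

*(b) $\operatorname{err}(f)>\epsilon$, in which case set $w=\lceil(2/\nu)\ln(2k/\epsilon)\rceil$.*

*Put $\kappa=(\epsilon/2A(k,w))^2$ and $\Delta=\lceil4d+\ln(4/\kappa)\rceil$. Under any controller, and given any history, the sum of $f(s_t)^2$ over the next $\Delta$ steps has expectation at least $d\kappa/2$.*

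*Proof.* Give the steps independent exponential durations of rate $d$. Each component then has its own independent Poisson clock of rate one. We first show
$$\int_0^2\mathbb E f(s(u))^2du\ge\kappa.\tag{4}$$
In case (a), this is Lemma 2.

In case (b), let $\rho$ be a random subcube that fixes each component to a uniform value with probability $\nu$, independently. At any step after a noisy start, each component was last assigned by noise with probability $\mu$. These events and the assigned values are independent across components, whatever the controller does. Since $\nu\le\mu$,
$$\epsilon<\operatorname{err}(f)\le\mathbb E\max_{s\in\rho}|f(s)|.$$
Call $\rho$ *good* if every conjunction of $f$ of width above $w$ vanishes on it. This fails with probability at most $k(1-\nu/2)^w\le\epsilon/2$. Thus
$$\mathbb E\big[\mathbf 1_{\rm good}\max\nolimits_\rho|f|\big]>\epsilon/2.$$

We now realize $\rho$ inside the data trajectory. Fix a component if its last ring in $[0,1]$ exists and is a slip, and it has no ring in $(1,3]$. The resulting subcube has the required law.

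Condition on $\rho$. During $[1,2]$ the process stays in $\rho$. A free component is either unconditioned or conditioned to ring before time 3. Its clock rate is therefore $1$ or $1/(1-e^{-(3-u)})$, both in $[1,2]$. Its future slips are unaffected. For good $\rho$, Lemma 2 applies to the restriction of $f$. Averaging over $\rho$ and using Jensen's inequality gives (4).

Since $\int_0^\infty\Pr(\mathrm{Poisson}(du)=t)\,du=1/d$, the integral in (4) is at most
$$\frac1d\sum_{t<\Delta}\mathbb E f(s_t)^2+2\Pr(\mathrm{Poisson}(2d)\ge\Delta).$$
The last probability is at most $e^{4d-\Delta}\le\kappa/4$. ∎

### 5.3 Sample Complexity

**Theorem 1.** *Let $p\in\mathcal P_k$, $\epsilon,\delta\in(0,1/2)$ and $K=16k/\epsilon$. For every initial state and controller, if*
$$T\ge d^2\ln(1/\delta)\,K^{C\log\log K},$$
*then the estimate of Section 4.1 satisfies $\operatorname{err}(\hat p-p)\le\epsilon$ with probability at least $1-\delta$. If all widths are known to be at most $w$, then $T\ge d^2\ln(1/\delta)(k2^w/\epsilon)^{C\log2w}$ gives $\|\hat p-p\|_\infty\le\epsilon$ with the same probability.*

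*Proof.* Put $\Lambda=\ln(3|\mathcal Q|/\delta)$. For $q\in\mathcal Q$, write $f=q-p$ and $E_q=\sum_{t<T}f(s_t)^2$. Hoeffding's lemma shows that
$$\exp\Big(\pm\sum_tf(s_t)(\zeta_t-p(s_t))-\tfrac18\sum_tf(s_t)^2\Big)$$
are supermartingales. So with probability at least $1-2\delta/3$, every $q$ satisfies
$$\tfrac34E_q-2\Lambda\le\mathcal L(q)-\mathcal L(p)\le\tfrac54E_q+2\Lambda.$$
Some $q$ has $E_q\le1$. Hence $E_{\hat p}\le8\Lambda$.

Now fix a $q$ whose error exceeds $\epsilon$, and apply Lemma 3 with $2k$ conjunctions. Divide the trajectory into $m=\lfloor T/\Delta\rfloor$ blocks. Each block average $X\in[0,1]$ of $f^2$ has conditional mean at least $\kappa'=d\kappa/2\Delta\ge\kappa^2/18$. Since $e^{-X}\le1-X/2$,
$$\Pr(E_q\le m\kappa'/4)\le e^{-m\kappa'/4}.$$
If $m\kappa'>32\Lambda$, a union bound excludes every such $q$, except with probability $\delta/3$.

We have $\Lambda=O(kd+k\log T+\log(1/\delta))$, so $T\ge d^2\ln(1/\delta)(k/\kappa)^{O(1)}$ suffices. Substituting $\kappa$ gives both claims, because $w=O(\log K)$ in case (b). ∎

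**Remark 1.** If commands are uniformly random, the first bound becomes polynomial in $d$, $k$ and $1/\epsilon$. Indeed, given $\rho$, the free components at each time $u\in[3/2,2]$ are independent, and each value has probability at least a constant $a$. For the restricted function, $\|\partial_Uf\|_2\le(2/\sqrt a)^{|U|}\|f\|_2$. By (1), $A(k,w)$ can be replaced by $k2^{O(w)}$.

### 5.4 Time Complexity

In this subsection $n=2$, widths are at most $w\ge2$, and the learner observes $I_t$ and which steps are slips. Put $M=kd2^w/\epsilon$.

Let $\xi_t$ be the new value if step $t$ is a slip, and $0$ otherwise. Write $I=I_t$, and let $\mathbb E_t$ condition on the history up to $x_t$. Then
$$D_{U+i}\,p(x_t)=\tfrac d\mu\,\mathbb E_t\big[\mathbf 1[I=i]\,\xi_t\,D_Up(x_{t+1})\big]\qquad(i\notin U),\tag{5}$$
$$D_Up(x_t)=D_Up(x_{t+1})+\mathbf 1[I\notin U]\,(x_t-x_{t+1})_I\,D_{U+I}\,p(x_{t+1}).\tag{6}$$
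Identity (5) uses a slip to lower the order of a derivative. Identity (6) accounts exactly for any move of the controller.

Let $L\le20w$ and $0<\eta<1/e$. Let $\mathcal C$ be a family of sets of size at most $L$, closed under subsets. Assume it contains every $V$ with $|V|\le L$ and $\|D_Vp\|_\infty>\eta$. The symbol $\lesssim$ hides a factor
$$(M|\mathcal C|)^{O(\log 2w)}(\ln(1/\eta))^{O(w)}.$$
Put $r=\eta^{-1/L}$ and $\tau=\lceil(6d/r)\ln(1/\eta)\rceil$.

**Lemma 4.** *Suppose $r\le d$. For $V\in\mathcal C$ with $|V|=l\le L/2$, one can compute from the next $\tau$ steps, in $\mathrm{poly}(|\mathcal C|,d,w,\tau)$ operations, a number $G_V$ such that under every controller*
$$\|G_V\|_{3/2}\lesssim\eta^{-l/2L},\qquad|\mathbb E_0G_V-D_Vp(x_0)|\lesssim\eta^{1/4}.$$

*Proof.* Put $m_j=j|\mathcal C|^{1/j}$. Apply Lemma 1 to the uniform distribution on any nonempty family of $j$-sets in $\mathcal C$. Some $(j-1)$-set lies in between $1$ and $m_j$ members. Make those members its *children*, delete them, and repeat. Every nonempty set gets one parent, and each $j$-set has at most $m_{j+1}$ children.

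For $0\le j\le L$, define
$$r_j=r\big(64(L+1)\mu^{-2}|\mathcal C|^{1/(j+1)}\big)^4,\qquad\alpha_j=\frac{r_j}{d+r_j}.$$
The trace $(z_U)_{U\in\mathcal C}$ starts as the indicator of $V$. For $|U|=j$, its update is
$$\begin{aligned}z'_U={}&(1-\alpha_j)z_U+\mathbf 1[I\in U]\,(x_t-x_{t+1})_I\,(1-\alpha_{j-1})z_{U-I}\\&+\mathbf 1[U+I\text{ is a child of }U]\,\tfrac d\mu\,\xi_t\,\alpha_{j+1}z_{U+I}.\end{aligned}$$
Set $G_V=\sum_{t<\tau}\alpha_0z_\emptyset(t)\zeta_t$.

*Moments.* Let $v_U=\mathbb E|z_U|^{3/2}$. Using $|a+b|^{3/2}\le2|a|^{3/2}+2|b|^{3/2}$,
$$\begin{aligned}v'_U\le{}&(1-\alpha_j)\Big(1+\frac{j+m_{j+1}}d\Big)v_U+\frac6d(1-\alpha_{j-1})\sum_{i\in U}v_{U-i}\\&+\frac2d\Big(\frac{d\alpha_{j+1}}\mu\Big)^{3/2}\sum_{W\text{ child of }U}v_W.\end{aligned}$$
Define $h_l=d$, $h_{j+1}=h_jr_j^{-3/4}$ and $\bar v_j=h_j/(d\alpha_j)$. Substitute $\bar v$ on the right, using $(1-\alpha_j)\bar v_j=h_j/r_j$ and $d\alpha_{j+1}\le r_{j+1}\le r_j$. The result is at most
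$$(1-\alpha_j)\bar v_j+\frac{h_j}d\Big(\frac{j+m_{j+1}}{r_j}+\frac{6j}{r_{j-1}^{1/4}}+\frac{2m_{j+1}}{\mu^2r_j^{1/4}}\Big)\le(1-\alpha_j/2)\bar v_j,$$
where the middle fraction is absent for $j=0$.

Since $\bar v_l\ge1$ and $\alpha_j\ge r/2d$, induction gives $v_U(t)\le(1-r/4d)^t\bar v_{|U|}$. Also $\prod_{j<L}(r_j/r)\lesssim1$. Consequently:

- $\|z_U(t)\|_{3/2}\lesssim r^{l/2}$ for all $U$ and $t$;
- $\|z_U(t)\|_{3/2}\lesssim r^{-(L-l)/2}$ when $|U|=L$;
- $\|z_U(\tau)\|_{3/2}\lesssim\eta r^{l/2}$.

The first bound proves the moment claim.

*Bias.* Let $\Phi_t=\sum_Uz_U(t)D_Up(x_t)$, so that $\Phi_0=D_Vp(x_0)$. Apply (6) to the fraction $1-\alpha_{|U|}$ of each term. Apply (5) to the remaining fraction, using $p(x_t)=\mathbb E_t\zeta_t$ when $U=\emptyset$. This gives
$$\Phi_t=\mathbb E_t[\alpha_0z_\emptyset(t)\zeta_t+\Phi_{t+1}]$$
up to the terms of (6) with $U+I\notin\mathcal C$. Each such term is at most $2\eta|z_U|$ if $|U|<L$, and at most $2|z_U|$ if $|U|=L$. Summing over $t$, the bias is $\lesssim\eta r^{l/2}+r^{-(L-l)/2}\lesssim\eta^{1/4}$. ∎

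**Theorem 2.** *Let $n=2$, let $p\in\mathcal P_k$ have widths at most $w$, and suppose indices and slips are observed. Under every controller, one can find $\hat p$ with $\|\hat p-p\|_\infty\le\epsilon$, with probability $1-\delta$, using*
$$(kd2^w/\epsilon)^{2^{O(\sqrt{\log w})}}\ln(1/\delta)$$
*steps and arithmetic operations. On this event, every monomial of $\hat p$ is a face of $p$.*

*Proof.* Call $\mathcal K$ *$(l,\eta)$-complete* if $|\mathcal K|\le M$ and it contains every $U$ with $|U|\le l$ and $\|D_Up\|_\infty>\eta$. We always include $\emptyset$. The sets of size at most one form a $(1,\eta)$-complete family for every $\eta$.

Put $Z=\lceil2^{\sqrt{\log_2w}}\rceil$. One stage will turn an $(l,\eta)$-complete family into an $(l',\eta^{1/20})$-complete family of faces, where $l'=\min(Zl,w)$.

*Candidates.* Set $L=20l'$. Let $\mathcal C$ consist of the sets of size at most $L$ whose subsets of size at most $l$ all belong to $\mathcal K$. It can be enumerated level by level. It meets the hypothesis preceding Lemma 4, because $\|D_{U+i}p\|_\infty\le\|D_Up\|_\infty$.

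Suppose $\mathcal C$ has $N_j$ sets of size $j\ge l$. List a uniform one in random order. The monotonicity used in Lemma 1 gives $N_j\,j!\le(M\,l!)^{j/l}$, so $N_j\le M^{j/l}$. Thus $|\mathcal C|\le M^{O(Z)}$.

We will keep $\eta\le\eta_*=M^{-CZ\log2w}$. For large enough $C$, every hidden factor below is then at most $\eta^{-1/200}$.

*A squared derivative.* Fix a nonempty $V\in\mathcal C$ with $|V|\le l'$. Suppose first that $r\le d$. Compute $G=G_V$ from steps $0,\dots,\tau-1$. From the following $\tau$ steps, compute
$$G'=\sum_U(x_0-x_\tau)^UG_{V\cup U},$$
summing over $U$ disjoint from $V$ with $|U|<9l'$ and $V\cup U\in\mathcal C$.

Expand $D_Vp(x_0)$ around $x_\tau$ by (2). The estimation biases and the terms outside $\mathcal C$ with $|U|<9l'$ contribute $\lesssim\eta^{1/4}$. Terms with $|U|\ge9l'$ total $\lesssim1$. They vanish unless all variables of some face of size $9l'$ were selected in the first window. That has probability at most $M(\tau/d)^{9l'}\lesssim\eta^{9/20}$. Hence
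$$\|\mathbb E_\tau G'-D_Vp(x_0)\|_3\lesssim\eta^{3/20}.$$
Since $\|G\|_{3/2}\lesssim\eta^{-1/40}$, Hölder's inequality gives
$$|\mathbb E_0[GG']-D_Vp(x_0)^2|\lesssim\eta^{1/8}.\tag{7}$$
Conditioning on the first window also gives $\|GG'\|_{3/2}\le\eta^{-1/3}$. Clipping $GG'$ at $\pm\eta^{-2}$ therefore preserves (7).

If $r>d$, write $V=\{i_0,\dots,i_{a-1}\}$ and use instead
$$G_V=\zeta_a\prod_{t<a}\tfrac d\mu\mathbf 1[I_t=i_t]\,\xi_t.$$
It is unbiased by (5). Multiply it by $d\,\mathbf 1[I_a=i_0]$ and by a second copy started at step $a+1$. The first two factors vanish unless only variables of $V$ have moved, so the product is unbiased for $D_Vp(x_0)^2$. It is bounded by $\eta^{-O(1)}$, because $d^L<1/\eta$.

*The test.* Start this statistic at a uniformly random step of a block given by Lemma 3(a), applied to $D_Vp$ with accuracy $\eta^{1/20}$. If $\|D_Vp\|_\infty>\eta^{1/20}$, its conditional mean is $\gtrsim\eta^{1/10}$. If $V$ is not a face, its conditional mean is $\lesssim\eta^{1/8}$ in absolute value.

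Average over $\eta^{-O(1)}\ln(1/\delta)$ disjoint repetitions, and keep $V$ if the average exceeds $\eta^{1/9}$. Azuma's inequality and a union bound show that the stage succeeds.

*Completion.* At most $\sigma=\lceil\sqrt{\log_2w}\rceil$ stages reach $l'=w$. Starting from $\eta=\eta_*^{20^\sigma}$ keeps $\eta\le\eta_*$ throughout and gives the stated cost.

By (2), the coefficient of $x^S$ in $p$ is $\sum_UD_{S\cup U}p(x)(-x)^U$ for every $x$. In the last stage, substitute $G_{S\cup U}$ for the terms in $\mathcal C$ of size at most $w$, and drop the others. Clipping and averaging as above estimates every retained coefficient to within $\eta^{1/5}$. Every discarded coefficient is at most $\eta^{1/20}$. The total error is at most $M\eta^{1/20}\le\epsilon$. ∎

For $w=O(\log d)$ and $k,1/\epsilon\le\mathrm{poly}(d)$, this is $d^{(\log d)^{o(1)}}$ time. Enumerating supports takes $d^{\Theta(\log d)}$ time when $w=\Theta(\log d)$.

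## 6 A Domain That Hides Its Model

We now construct a polynomial $F$ that is close to $1$ on typical states but that a controller keeps superpolynomially small. The construction has $J$ levels. Each level stores a local Taylor expansion of the preceding polynomial in faster variables and subtracts it. A level multiplies the visible signal by a small factor, while only adding to the number of terms.

Throughout, $n=2$, $\lambda=1-\mu$, and $J$ is large in terms of $\mu$. Define
$$l_j=J^{3(J-j)},\qquad Q=2^B,\qquad g_j=Q^{1/l_j},\qquad\epsilon_j=Q^{-16-j/2}\qquad(0\le j\le J),$$
where $B\ge l_0^2$ is a multiple of $l_0$. Thus $g_j$ is a power of two and $g_0\ge2^{l_0}$. Put $L_j=2Jl_j$ for $1\le j\le J$, and $L_{J+1}=0$. The notation $o(1)$ refers to $J\to\infty$, uniformly in $B$.

### 6.1 Counters

A level-$j$ *counter* is a block of $m=g_j^4$ bits, with sum $Y$ and a target $y$. When one of its bits is selected, the controller commands $+1$ if $Y<y$, and $-1$ otherwise.

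**Lemma 5.** *Put $a=\lambda/16$ and $c=\lambda^2/32$. Suppose that from step $t_0$ to step $t$ the target stays in an interval $\mathcal I\subseteq[-\lambda m/4,\lambda m/4]$ determined at $t_0$. Then $W_t=\exp(a\operatorname{dist}(Y_t,\mathcal I))$ satisfies*
$$\mathbb E W_t\le e^{-c(t-t_0)m/d}\,\mathbb EW_{t_0}+2/c.$$

*Proof.* Condition on the counter being selected. If $Y$ is at least $2$ below $\mathcal I$, its mean increment is $\lambda-Y/m\ge3\lambda/4$, and the increment has size at most $2$. So $W$ is multiplied in expectation by at most $1-3a\lambda/4+4a^2=1-c$. The case above $\mathcal I$ is symmetric. Otherwise the new value of $W$ is at most $e^{4a}<2$. Hence $\mathbb EW_{t+1}\le(1-cm/d)\mathbb EW_t+2m/d$. ∎

For $j\ge1$, write $g=g_j$ and $l=l_j$. Such a counter has target $\pm g^2$, and represents a sign through the polynomial
$$\beta=\Pi(Y/g^2),\qquad\Pi(X)=\frac{\int_0^X(1-u^2)^l\,du}{\int_0^1(1-u^2)^l\,du}.$$
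The denominator is at least $1/(l+1)$. Therefore $|\Pi(X)-\sigma|\le(6\theta)^l$ whenever $\sigma=\pm1$ and $|X-\sigma|\le\theta\le1$. Since $\Pi$ is monotone on $[-1,1]$,
$$|Y-\sigma g^2|\le g/6\ \Rightarrow\ |\beta-\sigma|\le1/Q,\qquad |Y|\le g^2+g/6\ \Rightarrow\ |\beta|\le2.\tag{8}$$
On every state, $|\beta|\le(l+1)g^{4l+2}\le Q^7$. As a polynomial in the bits, $\beta$ has degree at most $2l+1$ and at most $2Q^{12}$ monomials.

### 6.2 The Model

Choose a constant integer $r$ with $z^*=\sin(\pi/8r)\le\lambda/4$. The Chebyshev polynomial $T_{4r}$ equals $1$ at $0$ and vanishes at $z^*$. On $[-1,1]$ it is bounded by $1$ and has slope at most $16r^2$.

Level 0 is one counter with target $z^*g_0^4$. Set
$$F_0=T_{4r}(Y/g_0^4)^{8l_0}\in[0,1].$$
Under the uniform distribution, $\mathbb E|Y/g_0^4|\le g_0^{-2}$, so $\mathbb EF_0=1-o(1)$. If $Y$ is within $g_0$ of its target, then $F_0\le g_0^{-16l_0}=\epsilon_0$.

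Given $F_{j-1}$, let $\mathcal U_j$ be its faces of size at most $L_j$, and put $R_j=|\mathcal U_j|$. Introduce fresh level-$j$ counters: a *selector* $\beta_0$, and counters $\beta_{\sigma,U,b}$ for $\sigma=\pm1$, $U\in\mathcal U_j$ and $1\le b\le B$. Define two *buffers* and the next polynomial by
$$P_\sigma=R_j\epsilon_{j-1}\sum_{U\in\mathcal U_j}x^U\sum_{b=1}^B2^{-b}\beta_{\sigma,U,b},\qquad F_j=\sum_{\sigma=\pm1}\frac{1+\sigma\beta_0}2\,(F_{j-1}-P_\sigma).$$
The two weights sum to one, so $F_j$ is $F_{j-1}$ minus a correction. Let $F=F_J$.

**Lemma 6.** *We have $R_j=Q^{o(1)}$, $d\le Q^5$ and $\|F-F_0\|_\infty=o(1)$. Each $F_j$ has degree at most $32rl_0$ and at most $Q^{129r}$ monomials.*

*Proof.* Each member of $\mathcal U_{j+1}$ lies inside the union of some $U\in\mathcal U_j$, the selector, and a counter indexed by $U$. There are $2BR_j$ such unions, each of size at most $3g_j^4$. Hence
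$$R_{j+1}\le2BR_j\,g_j^{5L_{j+1}}=2BR_j\,Q^{10/J^2}.$$
Likewise $R_1\le Q^{10/J^2}$. So $R_j\le(2B)^JQ^{10/J}=Q^{o(1)}$. Every counter has at most $Q^4$ bits, which bounds $d$.

The polynomial $F_0$ has degree at most $32rl_0$ and at most $2Q^{128r}$ monomials. Each correction has degree at most $L_j+4l_j+2\le l_0$ and at most $Q^{24+o(1)}$ monomials. Its supremum norm is at most $2Q^{14}R_j^2\epsilon_{j-1}\le Q^{-2+o(1)}$. Summing over the $J$ levels finishes the proof. ∎

### 6.3 The Controller

At level $j\ge1$, time is divided into phases of $\tau_j=\lceil d/g_j\rceil\le2d/g_j$ steps. The phases alternate between *loading* and *switching*. Suppose the selector's target has sign $\sigma$.

At the start of a loading phase, the controller takes the current state $x^*$ as a snapshot and forms
$$P^*(x)=\sum_{U\in\mathcal U_j}D_UF_{j-1}(x^*)(x-x^*)^U=\sum_{U\in\mathcal U_j}c_Ux^U.$$
It resets the targets of buffer $-\sigma$. For each $U$, their signs $y_b$ are chosen to make $\sum_b2^{-b}y_b$ nearest to $c_U/(R_j\epsilon_{j-1})$. If that number is in $[-1,1]$, the error is at most $1/Q$.

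At the start of a switching phase, the controller reverses the selector's target.

Initially, every counter is within $1$ of its target, and both buffers use the initial state as their snapshot. This state can be defined level by level, because $P^*$ involves only lower levels. Call this controller $\pi_0$. It is deterministic, has finite memory and ignores the events $\zeta_t$.

**Lemma 7.** *Let $T=\lfloor Q^{J/4}\rfloor$. Under $\pi_0$, with probability $1-o(1)$, we have $|F(x_t)|\le\epsilon_J$ for all $t\le T$.*

*Proof.* Consider the following two properties up to time $T$.

(i) The level-0 counter stays within $g_0/12$ of its target. For $j\ge1$, each level-$j$ counter satisfies $|Y|\le g_j^2+g_j/12$. It is also within $g_j/12$ of its target throughout every phase at whose start that target was not reset.

(ii) For each $j\ge1$ and each monomial of $F_{j-1}$, fewer than $Jl_j$ of its variables are selected in any $4\tau_j$ consecutive steps.

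For (i), apply Lemma 5 to the level-0 target and to $\mathcal I=[-g_j^2,g_j^2]$. In both cases $\mathbb EW_t=O(1)$ at all times. Next take $\mathcal I$ to be a counter's current target. The preceding bound gives $\mathbb EW=O(e^{2ag_j^2})$ when that target is set. One phase multiplies this term by at most $e^{-cg_j^3}$, so $\mathbb EW=O(1)$ afterwards. A target held since time $0$ has $\mathbb EW=O(1)$ throughout.

By Markov's inequality, (i) fails with probability $O(Td\,e^{-ag_0/12})$. This is $o(1)$, because $g_0=2^{B/l_0}$ and $B\ge l_0^2$.

For (ii), one monomial and one window fail with probability at most
$$2^{32rl_0}(8/g_j)^{Jl_j}\le Q^{-J+o(1)}.$$
A union bound over $J(T+1)Q^{129r}$ choices gives $o(1)$.

Assume (i) and (ii). We prove by induction on $j$ that
$$|F_j(x)|\le\epsilon_j\quad\text{whenever $x$ is within Hamming distance $L_{j+1}$ of some $x_t$, $t\le T$.}\tag{9}$$
Passing from $x_t$ to $x$ changes a level-$j$ counter by at most $2L_{j+1}\le g_j/12$. This proves the case $j=0$, and allows us to use (8) at $x$ for $j\ge1$.

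*A buffer that is not being loaded.* Its snapshot $x^*$ is at most $4\tau_j$ steps old. By induction, $|F_{j-1}|\le\epsilon_{j-1}$ on the ball of radius $L_j$ around $x^*$. Hence $|D_UF_{j-1}(x^*)|\le\epsilon_{j-1}$ for $U\in\mathcal U_j$, and $|c_U|\le R_j\epsilon_{j-1}$.

By (ii), $x$ and $x^*$ differ in at most $Jl_j+L_{j+1}\le L_j$ variables of each monomial of $F_{j-1}$. All omitted terms of (2) therefore vanish, and $F_{j-1}(x)=P^*(x)$. By (8) and the rounding bound,
$$|F_{j-1}(x)-P_\sigma(x)|\le2R_j^2\epsilon_{j-1}/Q.$$
The weight $(1+\sigma\beta_0)/2$ has absolute value at most $3/2$.

*A buffer that is being loaded.* The selector is held at the opposite sign, so this buffer's weight has absolute value at most $1/(2Q)$. By (8) and induction,
$$|F_{j-1}(x)-P_\sigma(x)|\le3R_j^2\epsilon_{j-1}.$$

In either case, the buffer contributes at most $3R_j^2\epsilon_{j-1}/Q$ to $|F_j(x)|$. Thus $|F_j(x)|\le6R_j^2\epsilon_{j-1}/Q\le\epsilon_j$. This proves (9), and $j=J$ gives the lemma. ∎

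### 6.4 Results

**Theorem 3.** *Fix $\mu\in(0,1)$ and $n=2$. There is $c_\mu>0$ such that the following holds for every large $J$ and every $k\ge2^{J^{7J}}$. There exist $d\le k$, models $p_+,p_-\in\mathcal P_k$ with the same conjunctions of width at most $J^{4J}$, an initial state and a deterministic finite-memory controller such that:*

1. *$\operatorname{err}(p_+-p_-)\ge2/5$;*
2. *the first $k^{c_\mu J}$ steps under the two models, including indices and slips, have total variation distance at most $1/10$.*

*Consequently, attaining error $1/6$ with probability $2/3$ under every controller requires*
$$k^{\Omega(\log\log k/\log\log\log k)}$$
*steps, even if the conjunctions are known.*

*Proof.* Take the largest multiple $B$ of $l_0$ with $2^{130rB}\le k$. Then $B\ge l_0^2$ and $k\le Q^{260r}$. Put $p_\pm=\frac12\pm F/4$.

By Lemma 6, these functions take values in $[0,1]$. Each monomial is a combination of at most $2^{32rl_0}=Q^{o(1)}$ conjunctions. So $p_\pm\in\mathcal P_k$, with width at most $32rl_0\le J^{4J}$.

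The uniform distribution is a noisy start, and under it $\mathbb E(p_+-p_-)=\frac12-o(1)$. This proves the first claim.

Under $\pi_0$, the state process does not depend on the model. Use the same state process for both models and couple the events. By Lemma 7, the observations differ within $T=\lfloor Q^{J/4}\rfloor$ steps with probability at most $o(1)+T\epsilon_J/2=o(1)$. Since $T\ge k^{J/1100r}$, the second claim follows.

No estimate is within $1/6$ of both models. So every estimator fails on one of them with probability at least $9/20$. Finally, choose the largest $J$ permitted by $k$, which has order $\log\log k/\log\log\log k$. ∎

**Remark 2.** The hiding controller can be the planner's own choice. Append its memory to the state as noise-free components, and let actions be commands. Up to scaling, pay $\zeta_t$ plus a bonus of $1/8$ for issuing the command of $\pi_0$. Then $\pi_0$ is the unique optimal policy for the constant model $p\equiv1/2$.

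Consider a loop that starts from this model and, when it is true, keeps it with probability at least $0.9$. The same coupling compares $p_+$ with $1/2$. So under $p_+$, the loop executes $\pi_0$ for $k^{c_\mu J}$ steps with probability at least $0.8$. Over that period $\pi_0$ earns $5/8+o(1)$ per step, whereas random commands earn at least $3/4-o(1)$ per step in the long run.

## 7 Conclusion

In noisy asynchronous MDPs, sparsity controls the data needed by the planning loop of [1], whichever policies it executes. The dependence on $k$ is almost polynomial, and feedback prevents it from being polynomial. The obstruction is cancellation between features at several time scales, and it persists when the features are known.

Two gaps remain. The exponents in Theorems 1 and 3 differ by a factor of order $\log\log\log k$. The algorithm of Theorem 2 needs binary components, a width bound and observed slips, and its exponent is $2^{O(\sqrt{\log w})}$ rather than the $O(\log w)$ that suffices statistically.
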